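# Unbiased GNN Gradients from Stale Embeddings: Neighbor Explosion Is Exponential in Staleness Times Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable training methods for graph neural networks (GNNs) avoid neighbor explosion by sampling neighbors or by reading stale historical embeddings, and both devices bias the gradient. We show that this bias can be removed exactly, and we determine the price of doing so. Our method, Branching Walk Correction (BWC), returns an unbiased gradient with bounded variance at an expected cost that depends neither on the size of the graph nor on its degrees. For a smooth $L$-layer GNN with non-exploding gradients, curvature $\kappa$, and historical embeddings that are wrong by at most $\delta$, the cost is $\mathrm{poly}(L)\,e^{O(\kappa\delta L)}$. We prove that no algorithm improves this exponent by more than a constant factor. If the history was computed at a parameter within $O(L^{-2})$ of the current one, the cost is $O(L)$. BWC also applies to recurrent GNNs of infinite depth. The tolerable staleness does not depend on the target accuracy. As a result, an $\varepsilon$-stationary point can be found with $O(\varepsilon^{-1})$ forward passes over the graph and $O(\varepsilon^{-3})$ further local operations, with constants polynomial in the depth.

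## 1 Introduction

Graph neural networks compute the embedding of a node from the embeddings of its neighbors. Convolutional GNNs (ConvGNNs) do so through $L$ layers, and recurrent GNNs (RecGNNs) iterate one layer to a fixed point. The loss at a single node therefore depends on a receptive field that grows exponentially with the depth. This *neighbor explosion* deprives GNNs of a basic tool of deep learning, a cheap unbiased stochastic gradient.

Scalable methods give up unbiasedness. Wang et al. [1] make the dilemma explicit. They define an unbiased method, backward SGD, and observe that it does not scale because it needs exact embeddings. They then approximate it by Local Message Compensation (LMC), which reads historical values. They prove that LMC finds an $\varepsilon$-stationary point in $O(\varepsilon^{-6})$ iterations for ConvGNNs and $O(\varepsilon^{-4})$ iterations for RecGNNs, with constants that grow with the graph. In this and related analyses, the bias is controlled by the staleness of the history, so higher accuracy requires fresher history.

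This leaves two questions. Can a gradient be both exactly unbiased and cheap while the history is stale? If so, how stale can the history be?

In this paper, we answer both questions with **B**ranching **W**alk **C**orrection (BWC). Let the horizon $\tau$ be $L$ for a ConvGNN and $1/(1-\gamma)$ for a $\gamma$-contractive RecGNN.

- **Exact gradients without neighbor explosion (Theorem 1).** BWC is unbiased at every staleness $\delta$. It costs $O(\tau)$ local operations if the history comes from a nearby parameter, and $O(\tau^3)$ for any history with $\delta\le c/\tau$.
- **The growth rate of neighbor explosion (Theorems 1 and 2).** For ConvGNNs, the optimal cost of an unbiased gradient with bounded variance is $e^{\Theta(\kappa\delta L)}$, up to polynomial factors in $L$. It is polynomial if and only if $\kappa\delta=O(\log L/L)$.
- **Fast training (Theorem 3).** Training needs $O(\varepsilon^{-1})$ forward passes over the graph, compared with the $O(\varepsilon^{-2})$ forward and backward passes of full-batch gradient descent. The remaining work is independent of the graph.

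The idea is to use the history as a point of linearization. The linearized network can be sampled along a random walk, which does not branch. Only the Taylor remainders need several recursive samples. They are of second order in the staleness, so they can be sampled rarely. When $\kappa\delta\tau$ is small, the recursion is a subcritical branching process and has bounded expected size, even at infinite depth.

Our assumptions differ from those of [1]. We use averaging aggregators, per-node stability bounds, and more smoothness (see Assumption 1 and Remark 2).

## 2 Related Work

### 2.1 Scalable Training for Graph Neural Networks

**Sampling Methods.** Node-wise [2], layer-wise [3], and subgraph-wise [4, 5] sampling feed incomplete messages into nonlinear updates, so their gradients are biased in general. Chen and Luss [6] analyze SGD with such estimators. Sato et al. [7] approximate a gradient to accuracy $\varepsilon$ with $\widetilde O(\varepsilon^{-2L})$ queries, independently of the graph.

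**Historical Values.** VR-GCN [8] introduced historical embeddings as control variates, and GAS [9] and LMC [1] use them outside a sampled subgraph. Cong et al. [10] reduce the variance in both passes and obtain an $O(1/T)$ rate for the squared gradient norm after $T$ iterations. Noel et al. [11] obtain an $O(1/\sqrt T)$ rate for momentum methods, with a bias of the order of the step size. Other work reduces the staleness itself [12]. To our knowledge, no earlier method removes the bias exactly at a cost polynomial in the depth, and no lower bound relates cost to staleness.

### 2.2 Unbiased Monte Carlo Estimation

Randomized telescoping sums give unbiased estimators of smooth functions of a mean [13, 14] and of repeatedly nested expectations [15]. The closest result is that of Şen et al. [16]. For a fixed number of nested expectations, they construct multilevel gradient estimators, including an untruncated one, and obtain $O(\varepsilon^{-4})$ complexity for SGD. Thus unbiasedness at a *fixed* depth is not our contribution. Our results concern the dependence on depth and staleness, and infinite depth.

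We use several known ideas.

- Linearizing around a coarse estimate and sampling the linear term is the basis of SmoothCruiser [17], a biased method for regularized planning.
- Branching estimators guided by a prior approximation appear in the numerical solution of semilinear equations [18].
- Random walks for linear systems go back to [19], and path sampling for backpropagation is studied in [20].
- Lemma 1 combines [13, 14] with the median trick [21].
- The optimizer in Theorem 3 is SPIDER [22], with gradient differences estimated by Hessian-vector products as in [23].

## 3 Preliminaries

### 3.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|X\|_{L^q}=(\mathbb E\|X\|^q)^{1/q}$. The variance of a random vector is $\mathbb E\|X-\mathbb EX\|^2$. The linearization of a map $\psi$ at $z$ is $T_z\psi(x)=\psi(z)+D\psi(z)(x-z)$. The letters $c$ and $C$ denote positive constants that depend only on the numbers $M$ and $R$ introduced below, and may change from line to line. All random draws use fresh randomness.

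### 3.2 Graph Neural Networks

A network has a finite set of *units*. A unit is a node–layer pair in a ConvGNN and a node in a RecGNN. Each unit $v$ has an update $f_v:\mathbb R^p\times(\mathbb R^d)^R\to\mathbb R^d$, which contains the node features. It also has $R$ *channels* $P^1_v,\dots,P^R_v$, each a probability distribution on units. Typical channels are the node itself and the mean over its neighbors of one relation type. The embeddings and messages at parameter $\theta$ satisfy

$$h_v=f_v(\theta,m_v),\qquad m_v=(Ph)_v:=\Big(\sum_uP^r_{vu}h_u\Big)_{r=1}^R. \tag{1}$$

There is a null unit $\bot$ with $f_\bot\equiv0$, whose channels point to itself. In a ConvGNN, the units are divided into layers $0,\dots,L$. Layer $0$ is $\{\bot\}$, and every other unit reads only from lower layers. In a RecGNN, Eq. (1) is a fixed-point equation.

We treat the loss of each labeled node, divided by a constant if necessary, as one coordinate of an additional unit. The objective is then

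$$\mathcal L(\theta)=\sum_v\mu_v\langle a_0,h_v(\theta)\rangle,$$

where $\mu$ is a probability distribution and $a_0$ is a unit vector.

Let $\partial_rf_v$ be the Jacobian with respect to channel $r$, and let $S_v(\theta,z)=\sum_r\|\partial_rf_v(\theta,z)\|$.

**Assumption 1.** There are $M\ge1$ and $\kappa\in(0,M]$ such that the following hold for all $v$ and $\theta$.

1. The update $f_v$ is twice differentiable in $(\theta,z)$, with $\|Df_v\|\le M$, $\|D^2f_v\|\le M$, and $\|\partial_z^2f_v\|\le\kappa$. Moreover, $D^2f_v$ is $M$-Lipschitz.
2. The embeddings satisfy $\|h_v(\theta)\|\le M$.
3. For a ConvGNN, $S_v(\theta,m_v(\theta))\le\gamma:=1+M/L$, and we set $\tau=L$. For a RecGNN, there is a closed convex set $\Omega\ni0$ such that every $f_v(\theta,\cdot)$ maps $\Omega^R$ into $\Omega$ and $S_v(\theta,\cdot)\le\gamma<1$ on $\Omega^R$. We set $\tau=1/(1-\gamma)$.

For a ConvGNN, Condition 3 says that gradients do not explode at the exact embeddings. For a RecGNN, it makes Eq. (1) a contraction in the norm $\max_v\|h_v\|$, and $h$ denotes the unique solution with values in $\Omega$.

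**Remark 1.** Individual layers may expand. Suppose that layer $l$ reads only layer $l-1$ and has $S_v\le\gamma_l$, and that all products of consecutive $\gamma_l$ are at most $\Gamma$. Divide layer $l$ by $s_l=\max\{1,\gamma_ls_{l-1}\}$, where $s_0=1$. This restores Condition 3, with constants that depend on $\Gamma$.

### 3.3 Historical Embeddings and Cost

A *table* stores vectors $\bar h_v$, with $\bar h_\bot=0$, and their aggregates $\bar m_v=(P\bar h)_v$. For a RecGNN we require $\bar h_v\in\Omega$. The table may come from any source. At the current parameter $\theta$, let $e_v=h_v-\bar h_v$. We are given bounds on the *staleness* and the *residual*,

$$\max_v\|e_v\|\le\delta,\qquad \max_v\|f_v(\theta,\bar m_v)-\bar h_v\|\le\rho.$$

One can always take $\rho=(1+M\sqrt R)\delta$. The zero table needs no storage and has staleness at most $M$, so we assume $0<\delta\le M$.

*Cost* is the number of local operations. A local operation is one of the following:

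- reading a table entry;
- sampling from $\mu$ or from a channel;
- evaluating one $f_v$, its Jacobian, or a directional derivative of its Jacobian;
- one vector or matrix operation on such quantities, including taking a norm.

## 4 Message Passing along Random Walks

In this section, we rewrite both passes in forms that can be sampled. We fix $\theta$ and often omit it.

### 4.1 Forward Passes

An *anchor sampler of accuracy $\alpha$* takes a unit $v$ and returns a point $z$ with $\|z-m_v\|_{L^4}\le\alpha$. The *table anchors* $z=\bar m_v$ have accuracy $\sqrt R\,\delta$. For any $z$, define

$$\ell_v(z)=T_zf_v(\bar m_v)-\bar h_v,\qquad q_v(z)=f_v(m_v)-T_zf_v(m_v).$$

The first quantity can be computed locally, and the second is a Taylor remainder. We have the exact identity

$$e_v=\ell_v(z)+q_v(z)+\sum_r\partial_rf_v(z)\sum_uP^r_{vu}e_u. \tag{2}$$

A *walk* from a distribution $\nu$ starts with $v_0\sim\nu$ and $Q_0=I$. At step $k$, it draws an anchor $z_k$ for $v_k$ and computes $J_r=\partial_rf_{v_k}(z_k)$ and $S=\sum_r\|J_r\|$. It picks channel $r$ with probability $\|J_r\|/S$, draws $v_{k+1}\sim P^r_{v_k}$, and sets $Q_{k+1}=Q_k\,SJ_r/\|J_r\|$. If $S=0$, it sets $v_{k+1}=\bot$ and $Q_{k+1}=0$. Applying Eq. (2) $b$ times gives

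$$\nu e:=\sum_v\nu_ve_v=\mathbb E\sum_{k<b}Q_k\ell_{v_k}(z_k)+\mathbb E\sum_{k<b}Q_kq_{v_k}(z_k)+\mathbb E\,Q_be_{v_b}. \tag{3}$$

### 4.2 Backward Passes

Let $D_v=\mathrm dh_v/\mathrm d\theta$. For a RecGNN this derivative exists by the implicit function theorem. Differentiating Eq. (1) gives

$$D_v=\partial_\theta f_v(m_v)+\sum_r\partial_rf_v(m_v)\sum_uP^r_{vu}D_u. \tag{4}$$

By Assumption 1, $\|D_v\|\le C_1\tau$ with $C_1=Me^M$.

### 4.3 Unbiased Taylor Remainders

For three points, let $\mathrm{Mid}$ be the midpoint of a closest pair. Suppose that we can draw independent copies of a *source* $X$ with mean $x$. Let $y_0=z$. For $k\ge1$, let $y_k$ be the $\mathrm{Mid}$ of three averages of $2^k$ copies each.

The estimator $\mathrm{Rem}(\psi,z)$ draws $k\ge1$ with probability $p_k=2\cdot3^{-k}$. It generates $y_k$, $y_{k-1}$, and an independent average $\bar X$ of $2^k$ copies, and returns

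$$W=\big(T_{y_k}\psi(\bar X)-T_{y_{k-1}}\psi(\bar X)\big)/p_k.$$

**Lemma 1.** (a) If $X_1,X_2,X_3$ are independent and $\|X_i-x\|_{L^2}\le s$, then $\mathbb E\|\mathrm{Mid}-x\|^4\le48s^4$.

(b) Suppose that $D\psi$ is $\kappa$-Lipschitz and $\|X-x\|_{L^2}\le s$. Then $\mathrm{Rem}(\psi,z)$ uses at most $22$ copies of $X$ in expectation, and

$$\mathbb EW=\psi(x)-T_z\psi(x),\qquad \mathbb E\|W\|^2\le24\kappa^2\big(48s^4+\|z-x\|^4\big).$$

The proof is in Appendix A.1. Part (b) needs only second moments of its source and delivers second moments, so it can be applied recursively without loss.

## 5 Branching Walk Correction

### 5.1 Methodology

**Sampling Messages.** A *message sampler of accuracy $\sigma$* takes $v$ and returns $X$ with $\mathbb EX=m_v$ and $\|X-m_v\|_{L^2}\le\sigma$. Suppose that a procedure $Y(\nu)$ has mean $\nu e$ and variance at most $\alpha^2$. Then

$$X_v=\bar m_v+\big(Y(P^r_v)\big)_{r=1}^R \tag{5}$$

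is a message sampler of accuracy $\sqrt R\,\alpha$. Algorithm 1 builds such a procedure by estimating the three terms of Eq. (3) separately.

> **Algorithm 1: Forward$(\nu)$.** The parameters are an anchor sampler, integers $b,N\ge1$, and a rate $\lambda>0$. Let $\pi=1/(88R)$. All walks start from $\nu$ and have $b$ steps.
>
> 1. If $\nu$ is concentrated on $\bot$, return $0$.
> 2. Run $N$ walks, and let $Y_1$ be the average of $\sum_{k<b}Q_k\ell_{v_k}(z_k)$.
> 3. With probability $1-\pi$, let $Y_2=0$. Otherwise run a walk, and draw $k$ uniformly from $\{0,\dots,b-1\}$. Compute $W=\mathrm{Rem}(f_{v_k},z_k)$, using the source $X_{v_k}$ of Eq. (5) with $Y=$ Forward. Let $Y_2=bQ_kW/\pi$.
> 4. Run a Poisson$(\lambda)$ number of walks. For each, call Forward on the point mass at $v_b$ and multiply the result by $Q_b/\lambda$. Let $Y_3$ be the sum.
> 5. Return $Y_1+Y_2+Y_3$.

**Sampling Gradients.** Algorithm 2 carries one vector along one path through Eq. (4). It corrects the Jacobian at only a few random steps.

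> **Algorithm 2: BWC.** The inputs are an anchor sampler and a message sampler. Draw $v\sim\mu$, set $a=a_0$ and $g=0$, and repeat the following steps.
>
> 1. Let $\psi(y)=Df_v(\theta,y)^\top a\in\mathbb R^p\times(\mathbb R^d)^R$, and draw an anchor $z$ for $v$.
> 2. With probability $1-1/\tau$, let $\hat\psi=\psi(z)$. Otherwise draw a message $X$ for $v$, compute $W=\mathrm{Rem}(\psi,z)$ from further messages for $v$, and let $\hat\psi=\psi(z)+\tau\big(D\psi(z)(X-z)+W\big)$.
> 3. Write $\hat\psi=(g',a_1,\dots,a_R)$, add $g'$ to $g$, and let $A=\sum_r\|a_r\|$.
> 4. If $A=0$, return $g$. Otherwise return $g$ with probability $1/(4\tau)$.
> 5. Pick $r$ with probability $\|a_r\|/A$. Replace $v$ by a sample from $P^r_v$, and replace $a$ by $(1-\frac1{4\tau})^{-1}Aa_r/\|a_r\|$.

Appendix A.4 specifies the samplers and parameters for each regime. BWC stores no historical gradients.

### 5.2 Theoretical Results

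Theorem 1 bounds the cost of BWC, Theorem 2 gives lower bounds for all algorithms, and Theorem 3 gives the complexity of training. The proofs are in Appendix A.

**Theorem 1.** Suppose that Assumption 1 holds, and let $K=\kappa\delta\tau$. Then BWC stops almost surely, and its output satisfies

$$\mathbb Eg=\nabla\mathcal L(\theta),\qquad \mathbb E\|g\|^2\le C\tau^2.$$

Its expected cost is at most

- (a) $C\tau(1+\tau^4\rho^2)$ for both architectures, if $\delta\le c/\tau$;
- (b) $CL^6e^{CK}$ for a ConvGNN and any $\delta$;
- (c) $\tau^9(2+K)^{C(1+K)}$ for a RecGNN and any $\delta$.

The bound $C\tau^2$ has the same order as the bound on $\|\nabla\mathcal L\|^2$ from Eq. (4). We note three special cases.

- **Earlier snapshots.** If $\bar h=h(\bar\theta)$, we can take $\delta=C_1\tau\|\theta-\bar\theta\|$ and $\rho=M\|\theta-\bar\theta\|$. The cost is therefore $O(\tau)$ throughout a ball of radius $c/\tau^2$ around $\bar\theta$.
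- **Arbitrary tables.** Any table with $\delta\le c/\tau$ gives cost $O(\tau^3)$. It may be quantized, predicted, or updated asynchronously.
- **Residual networks.** Updates $f_v=z_1+u_v(\theta,z)/L$, with the loss also divided by $L$, have $\kappa=O(1/L)$. They admit unbiased gradients at polynomial cost with no table at all.

For the lower bounds, the algorithm knows the graph and the table. It may inspect an entire update $f_v$ at unit cost, and all other computation is free.

**Theorem 2.** There are absolute constants $M_0,c_0>0$ such that the following holds for $M\ge M_0$, $R\ge3$, and $\delta\in(0,1]$, even with $d=p=1$. Consider one of the two classes of networks below, under Assumption 1. Suppose that, for every network in the class and every table of staleness at most $\delta$, an algorithm returns an unbiased gradient with $\mathbb E\|g\|^2\le V$ at expected cost at most $T$.

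- (a) For ConvGNNs with $L\ge3$ layers and curvature bound $\kappa\le1$,
$$TV\ge c_0(\kappa\delta)^2e^{c_0\kappa\delta L}.$$
- (b) For RecGNNs with horizon $\tau\ge2$ and $\kappa=M$,
$$TV\ge c_0\delta^2e^{c_0(\delta^2\tau)^{1/3}}.$$

Consider the ConvGNNs in part (a) with $K\ge1$. Theorems 1 and 2 place the optimal cost of an unbiased gradient with second moment $CL^2$ between

$$cL^{-4}e^{c_0K}\quad\text{and}\quad CL^6e^{CK}.$$

Classical neighbor explosion is the case of constant $\kappa\delta$. Part (b) shows that, at constant staleness, the cost is superpolynomial even for globally contractive networks.

**Remark 2.** Theorem 2(a) remains true, with a smaller $c_0$, for estimators with bias at most $\kappa\delta/12$. Smoothness cannot be dropped from Theorem 1: with ReLU updates, $TV\ge2^{L-4}$ for *every* $\delta>0$. Both facts are proved in Appendix A.5.

A *refresh* at $\bar\theta$ computes a table whose staleness at $\bar\theta$ is at most $c/\tau^2$. For a ConvGNN this is one forward pass. For a RecGNN it takes $O(\tau\log2\tau)$ fixed-point iterations from zero.

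**Theorem 3.** Suppose that Assumption 1 holds and that every $f_v$ has an $M$-Lipschitz third derivative. For $\varepsilon\in(0,1]$, one can find $\hat\theta$ with $\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\varepsilon$ in either of the following ways.

- (a) Use at most $C\tau^2\varepsilon^{-1}$ refreshes and an additional expected cost of $C\tau^5\varepsilon^{-3}$.
- (b) Use no table and no pass over the graph, at expected cost $e^{CL}\varepsilon^{-3}$ for a ConvGNN and $(2\tau)^{C\tau}\varepsilon^{-3}$ for a RecGNN.

## 6 Conclusion

Stale embeddings suffice for exactly unbiased GNN gradients. For ConvGNNs, the optimal cost is exponential in the product of curvature, staleness, and depth. For RecGNNs, our upper and lower bounds do not match, and the correct exponent remains open. The results are theoretical: we have not optimized the constants or tested BWC empirically.

## Appendix A: Detailed Proofs

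### A.1 Proof of Lemma 1: unbiased Taylor remainders

(a) Let $d_i=\|X_i-x\|$, and let $d_*$ be their median. A closest pair is at distance at most $2d_*$, and one of its points is within $d_*$ of $x$. Hence $\|\mathrm{Mid}-x\|\le2d_*$. Since $d_*^4\le\sum_{i<j}d_i^2d_j^2$, independence gives the bound $16\cdot3s^4$.

(b) Level $k$ uses at most $5.5\cdot2^k$ copies, and $\sum_kp_k\cdot5.5\cdot2^k=22$. Let $t^4=48s^4+\|z-x\|^4$. By part (a), $\|y_k-x\|_{L^4}\le t2^{-k/2}$ for all $k\ge0$. The numerator of $W$ at level $k$ is

$$\Delta_k=T_{y_k}\psi(x)-T_{y_{k-1}}\psi(x)+\big(D\psi(y_k)-D\psi(y_{k-1})\big)(\bar X-x).$$

We have $\|T_y\psi(x)-\psi(x)\|\le\frac\kappa2\|y-x\|^2$. Also, $\bar X$ is independent of $(y_k,y_{k-1})$, and $\|\bar X-x\|_{L^2}\le t2^{-k/2}$. Therefore

$$\|\Delta_k\|_{L^2}\le\big(\tfrac32+1+\sqrt2\big)\kappa t^22^{-k}\le4\kappa t^22^{-k}.$$

It follows that $\mathbb E\|W\|^2=\sum_k\|\Delta_k\|_{L^2}^2/p_k\le24\kappa^2t^4$. The last term of $\Delta_k$ has mean zero, so $\mathbb EW=\sum_k\mathbb E\Delta_k$ telescopes to $\psi(x)-T_z\psi(x)$. ∎

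### A.2 Analysis of forward passes

**Lemma 2.** Suppose that Conditions 1 and 3 of Assumption 1 hold and that the anchors have accuracy $\alpha>0$. Let

$$\gamma_\alpha=\gamma+R\kappa\alpha,\qquad \beta=\max\{1,\gamma_\alpha^b\},\qquad \varrho=\max_v\|\ell_v(z)\|_{L^2},$$

where $z$ is an anchor for $v$. With $c_1=1/(600R^{3/2})$, suppose that

$$N\ge3(b\beta\varrho/\alpha)^2,\qquad \kappa\alpha b\beta\le c_1,\qquad \lambda\ge3\gamma_\alpha^{2b}(1+\delta^2/\alpha^2). \tag{6}$$

If $\lambda\le1/4$ or the network is a ConvGNN, then Forward$(\nu)$ stops almost surely, has mean $\nu e$, and has variance at most $\alpha^2$. The expected number of local operations and anchor draws is at most $CNb$ if $\lambda\le1/4$, and at most $CNb(2+2\lambda)^{\lceil L/b\rceil}$ for a ConvGNN.

*Proof.* **Step 1: cost.** Apart from its recursive calls, one call does at most $C(1+\lambda)Nb$ expected work. In expectation, line 3 makes at most $22R\pi=1/4$ recursive calls and line 4 makes $\lambda$. If $\lambda\le1/4$, the expected number of calls at recursion depth $t$ is at most $2^{-t}$. This proves termination and the first cost bound.

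For a ConvGNN, let $B_l$ be the largest expected work over distributions $\nu$ supported on layers at most $l$, with $B_l=B_0\le C$ for $l<0$. Calls from line 3 descend at least one layer. Calls from line 4 descend at least $b$ layers or reach $\bot$. Thus every $B_l$ is finite, and

$$B_l\le C(1+\lambda)Nb+\tfrac14B_{l-1}+\lambda B_{l-b}.$$

Since $B_{l-1}\le B_l$, we get $B_l+C'Nb\le(2+2\lambda)(B_{l-b}+C'Nb)$ for a suitable constant $C'$. Iterating gives the second cost bound.

**Step 2: one level of recursion.** Suppose that every recursive call has the correct mean and variance at most $\alpha^2$. By Lemma 1, the means of $Y_1,Y_2,Y_3$ are the three terms of Eq. (3). Hence the output has mean $\nu e$.

We have $S_v(z)\le\gamma+R\kappa\|z-m_v\|$, and $z_k$ is drawn after $(Q_k,v_k)$ is determined. Conditioning on $(Q_k,v_k)$ therefore gives $\|Q_k\|_{L^2}\le\gamma_\alpha^k\le\beta$ for $k\le b$. The same conditioning gives

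$$\operatorname{Var}Y_1\le(b\beta\varrho)^2/N\le\alpha^2/3.$$

Lemma 1 with $s^2=R\alpha^2$ gives

$$\mathbb E\|Y_2\|^2\le\frac{b^2\beta^2}{\pi}\cdot24\kappa^2(48R^2+1)\alpha^4\le\alpha^2/3.$$

Let $Y'$ be the output of a call in line 4. The variance formula for a compound Poisson sum gives

$$\operatorname{Var}Y_3=\mathbb E\|Q_bY'\|^2/\lambda\le\gamma_\alpha^{2b}(\alpha^2+\delta^2)/\lambda\le\alpha^2/3.$$

The three parts are independent, so the output has variance at most $\alpha^2$.

**Step 3: unbounded recursion.** Let $Y^{(t)}$ be the output when each call at recursion depth $t$ returns its exact target value. By Step 2 and induction, $Y^{(t)}$ has mean $\nu e$ and variance at most $\alpha^2$. The tree of calls does not depend on the returned values, and it is finite almost surely by Step 1. Hence, almost surely, $Y^{(t)}$ equals the true output for all large $t$. Boundedness in $L^2$ gives convergence of the means, and Fatou's lemma gives the variance bound. ∎

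For table anchors, $\varrho\le\rho$. In general,

$$\ell_v(z)=e_v+f_v(z)-f_v(m_v)+\partial_zf_v(z)(\bar m_v-z),$$

which gives

$$\varrho\le C(\delta+\alpha). \tag{7}$$

### A.3 Analysis of backward passes

**Lemma 3.** Under Assumption 1, there is a constant $c_2\in(0,1]$ with the following property. If the anchor sampler and the message sampler both have accuracy $\sigma=c_2/\tau$, then Algorithm 2 satisfies $\mathbb Eg=\nabla\mathcal L$ and $\mathbb E\|g\|^2\le C\tau^2$. In expectation, it uses at most $4\tau$ anchors, $92$ messages, and $C\tau$ other operations.

*Proof.* The expected number of steps is at most $4\tau$, and each step uses at most $23/\tau$ messages in expectation. This proves the cost bounds.

Condition on the state $(v,a)$ at the start of a step. Both $\psi$ and $D\psi$ are $M\|a\|$-Lipschitz. Let $Z=D\psi(z)(X-z)+W$. By Lemma 1,

$$\mathbb E[Z\mid z]=\psi(m_v)-\psi(z),\qquad \|Z\|_{L^2}\le C\sigma\|a\|.$$

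Hence the error $\mathcal E=\hat\psi-\psi(m_v)$ has mean zero. The term $\tau Z$ is present with probability $1/\tau$, so

$$\mathbb E\|\mathcal E\|\le C\sigma\|a\|,\qquad \mathbb E\|\mathcal E\|^2\le C\tau\sigma^2\|a\|^2\le C\sigma\|a\|^2.$$

In particular, $\|g'\|_{L^2}\le C\|a\|$. Since $A\le\gamma\|a\|+\sqrt R\|\mathcal E\|$, a small enough $c_2$ gives $\mathbb EA^2\le(\gamma^2+\frac1{4\tau})\|a\|^2$.

Let $(v^k,a^k)$ be the state at step $k$, with $a^k=0$ after the algorithm stops. Then

$$\mathbb E\|a^{k+1}\|^2\le\frac{\gamma^2+1/(4\tau)}{1-1/(4\tau)}\,\mathbb E\|a^k\|^2.$$

For a RecGNN, the ratio is at most $1-1/(2\tau)$. For a ConvGNN, it is at most $1+C/L$, and $a^k=0$ for $k>L$. In both cases $\sum_k\|a^k\|_{L^2}\le C\tau$, so $\|g\|_{L^2}\le C\tau$.

Let $g'_k$ be the increment of $g$ at step $k$. By $\mathbb E\mathcal E=0$, line 5, and Eq. (4),

$$\mathbb E\big[g'_k+D_{v^{k+1}}^\top a^{k+1}\,\big|\,v^k,a^k\big]=D_{v^k}^\top a^k.$$

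We take expectations and sum over $k$. Since $\|a^k\|_{L^2}\to0$, we obtain $\mathbb Eg=\mathbb E\,D_{v^0}^\top a_0=\nabla\mathcal L$. ∎

### A.4 Proof of Theorem 1: cost of unbiased gradients

We first sample the embeddings of a ConvGNN from an arbitrarily stale table.

**Lemma 4.** Consider a ConvGNN that satisfies Conditions 1 and 3 of Assumption 1, with a table of staleness at most $\delta\le2M$. There is a procedure $Y(\nu)$ with mean $\nu e$, variance at most $R\delta^2$, and expected cost at most $CL^3e^{C\kappa\delta L}$.

*Proof.* Choose $c_3>0$ with $R^{3/2}c_3\le1$ and $\sqrt R\,c_3e^{M+1}\le c_1$.

Suppose first that $\kappa\delta\le c_3$. Run Forward with table anchors, $\alpha=\sqrt R\,\delta$, and

$$b=\min\{L,\lfloor c_3/(\kappa\delta)\rfloor\}.$$

Then $\beta\le e^{M+1}$. By Eq. (7), the conditions in Eq. (6) hold with $N=\lceil Cb^2\rceil$ and $\lambda=6e^{2M+2}$. Since $\lceil L/b\rceil\le1+2\kappa\delta L/c_3$, Lemma 2 gives the claim.

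Suppose next that $\kappa\delta>c_3$. It suffices to achieve cost $C^L$, and we define $Y$ by induction on the layers. Draw $v\sim\nu$ and form

$$T_{\bar m_v}f_v(X_v)+\mathrm{Rem}(f_v,\bar m_v)-\bar h_v,$$

or $0$ if $v=\bot$. Here all messages come from Eq. (5) on lower layers. By Lemma 1 and $\delta\le2M$, this vector has mean $\nu e$ and second moment at most $C\delta^2$. Let $Y(\nu)$ average a constant number of copies, enough to reduce the variance to $R\delta^2$. Each layer then multiplies the expected cost by at most a constant. ∎

*Proof of Theorem 1.* **Part (a).** Use table anchors and $\alpha=\sqrt R\,c/\tau$, with $c$ small enough that $R\kappa\alpha\le1/(2\tau)$.

- For a ConvGNN, take $b=L$ and $\lambda=6e^{2M+2}$. Then $\beta\le e^{M+1}$.
- For a RecGNN, take $b=\lceil4\tau\rceil$ and $\lambda=1/4$. Then $\beta=1$ and $\gamma_\alpha^{2b}\le e^{-4}$.

Since $\delta\le\alpha$ and $\varrho\le\rho$, Eq. (6) holds for small $c$ with $N\le C(1+\tau^4\rho^2)$. By Lemma 2 and Eq. (5), we obtain messages of accuracy $Rc/\tau$ at expected cost $CN\tau$. We also require $Rc\le c_2$. Lemma 3 with table anchors then gives total cost $C\tau+CN\tau$.

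**Part (b).** Suppose that a procedure $Y(\nu)$ has mean $\nu e$, variance at most $C$, and expected cost at most $B$. Averaging $\lceil C\tau^2\rceil$ copies of Eq. (5) gives messages of accuracy $\sigma/3$. The $\mathrm{Mid}$ of three such messages is an anchor of accuracy $\sigma$, by Lemma 1(a) and $48<3^4$. By Lemma 3, BWC then costs at most $C\tau^3B$. Lemma 4 supplies $B=CL^3e^{CK}$.

**Part (c).** Let $\Lambda=C_2(2+K)^2$ for a large constant $C_2$, and let $\alpha=\delta/\Lambda$. We first build anchors of accuracy $\alpha$ from a finite unrolling, and then use them in Algorithm 1.

Set $h^0=\bar h$ and $h^t_v=f_v((Ph^{t-1})_v)$ for $1\le t\le t_*:=\lceil\tau\ln(6\sqrt R\Lambda)\rceil$. All iterates lie in $\Omega$, and $\max_v\|h^t_v-h_v\|\le\gamma^t\delta$. The iterates are the embeddings of a ConvGNN with $t_*+1$ layers, whose first layer has constant updates. This network satisfies Conditions 1 and 3. The table $\bar h$, repeated in every layer, has staleness at most $2\delta$.

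Lemma 4 therefore gives unbiased samples of $(Ph^{t_*})_v$ with variance at most $4R^2\delta^2$. Their mean is within $\alpha/6$ of $m_v$. An average of $\lceil144R^2\Lambda^2\rceil$ samples is thus within $\alpha/3$ of $m_v$ in $L^2$. The $\mathrm{Mid}$ of three such averages is an anchor of accuracy $\alpha$, and its expected cost is at most

$$C\Lambda^2(t_*+1)^3e^{C\kappa\delta(t_*+1)}\le\tau^3(2+K)^{C(1+K)}.$$

Now run Forward on the RecGNN with these anchors, $b=\lceil\tau\ln(24\Lambda^2)\rceil$, and $\lambda=1/4$. For large $C_2$, we have $R\kappa\alpha=RK/(\tau\Lambda)\le1/(2\tau)$. Hence $\beta=1$, and

$$3\gamma_\alpha^{2b}(1+\Lambda^2)\le\frac{3(1+\Lambda^2)}{24\Lambda^2}\le\frac14,\qquad \kappa\alpha b\le\frac{2K\ln(24\Lambda^2)}{\Lambda}\le c_1.$$

By Eq. (7), $N=\lceil Cb^2\Lambda^2\rceil$ meets the remaining condition in Eq. (6). Lemma 2 gives an unbiased procedure with variance at most $M^2$. It uses $CNb$ anchors in expectation, so its expected cost is $B\le\tau^6(2+K)^{C(1+K)}$. The argument of part (b) completes the proof. ∎

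### A.5 Proof of Theorem 2: lower bounds

**A hidden leaf.** Both constructions use a complete binary tree of height $H$. The three channels $z_1,z_2,z_3$ of a node read the node itself and its two children. In instance $0$, every leaf has input $0$. In instance $i\in\{1,\dots,2^H\}$, leaf $i$ has input $\delta$ instead. This changes exactly one update. The table is zero and $\theta=0$. We will arrange that the gradient is $0$ in instance $0$ and at least $\Delta$ in every other instance.

In instance $0$, some leaf $i$ has its input inspected with probability at most $T2^{-H}$. Call this event $E$. Run the algorithm on instances $0$ and $i$ with the same randomness. The outputs $g_0$ and $g_i$ agree outside $E$. By the Cauchy–Schwarz inequality,

$$\Delta\le\big|\mathbb E[(g_i-g_0)\mathbf 1_E]\big|\le2\sqrt{VT2^{-H}}.$$

Hence

$$TV\ge2^{H-2}\Delta^2. \tag{8}$$

It remains to carry the signal of one leaf to the root without violating Assumption 1.

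**Part (a).** Let $\epsilon=c_4\kappa$ for a small absolute constant $c_4\le1/2$. Define $y_{0,t}=\delta$, $y_{j,0}=0$ for $j\ge1$, and

$$y_{j,t+1}=y_{j,t}+\epsilon\,y_{j-1,t}(y_{j-1,t}-y_{j,t}).$$

Each $y_{j,t+1}$ is a convex combination of $y_{j,t}$ and $y_{j-1,t}$. By induction,

$$0\le y_{j,t}\le y_{j,t+1}\le y_{j-1,t}\le\delta.$$

Let $\omega_{j,t}=y_{j,t}/y_{j-1,t}\in[0,1]$, with $0/0=0$. These numbers do not depend on the instance.

Layer $t+1$ holds the states at time $t$, for $t=0,\dots,L-2$. At time $0$, the leaves hold their inputs and all other nodes hold $0$. Leaves keep their values. From time $t$ to time $t+1$, a node at height $j\ge1$ applies

$$f(z)=z_1+\epsilon\,\chi(z)\big[z_2^2+z_3^2-2z_1(z_2+z_3)+\omega_{j,t}(z_2+z_3)^2\big].$$

Here $\chi$ is a fixed smooth function with compact support that equals $1$ near $[0,1]^3$. Layer $L$ is the loss $\kappa\sin\theta\sin z_1$, where $z_1$ is the final state of the root. Condition 1 holds if $c_4$ is small and $M_0$ is large.

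We claim that, in instance $i\ge1$, the ancestor of leaf $i$ at height $j$ holds $y_{j,t}$ at time $t$, and that all other nodes hold $0$. We use induction on $t$.

- An internal node off this path reads $z=0$. There $f=0$ and $\nabla f=(1,0,0)$. This also covers instance $0$.
- An internal node on the path reads $z=(\omega y,y,0)$, up to exchanging its children, where $y=y_{j-1,t}$ and $\omega=\omega_{j,t}$. Direct computation gives
$$f=z_1+\epsilon y(y-z_1)=y_{j,t+1},\qquad \nabla f=(1-2\epsilon y,\ 2\epsilon y,\ 0).$$

This proves the claim. In both cases the absolute values of the partial derivatives sum to $1$. Thus Conditions 2 and 3 hold for every $\theta$, and the zero table has staleness at most $\delta$.

Next we show that the signal climbs at speed of order $\epsilon\delta$. Since $u(u-w)\ge(u^2-w^2)/2$,

$$\sum_{j=1}^H(y_{j,t+1}-y_{j,t})\ge\frac\epsilon2\sum_{j=1}^H(y_{j-1,t}^2-y_{j,t}^2)=\frac\epsilon2(\delta^2-y_{H,t}^2).$$

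If $y_{H,L-2}<\delta/2$, then summing over $t<L-2$ gives $H\delta>\frac38\epsilon\delta^2(L-2)$. Choosing $H=\lfloor\frac38\epsilon\delta(L-2)\rfloor$ therefore ensures $y_{H,L-2}\ge\delta/2$. The gradient in instance $i\ge1$ is $\kappa\sin y_{H,L-2}\ge\kappa\delta/3$. Eq. (8) with $\Delta=\kappa\delta/3$ proves part (a).

**Part (b).** Let $x_+=\max\{x,0\}$ and $\phi(x)=\frac12(x_+-\arctan x_+)$. Then $0\le\phi'\le\frac12$, the function $\phi''$ is bounded and Lipschitz, and $\phi(x)\ge x^3/12$ on $[0,1]$. Leaves have constant updates equal to their inputs. Internal nodes use

$$f(z)=\gamma\big[z_1+\phi(z_2-z_1)+\phi(z_3-z_1)\big],$$

whose partial derivatives are nonnegative and sum to $\gamma$ everywhere. The loss is $\frac12\sin\theta\sin z_1$, where $z_1$ is the root. Conditions 1 and 3 hold with $\Omega=\mathbb R$.

At the fixed point, nodes off the marked path hold $0$. On the path, $y_0=\delta$, and $y_j\in[0,y_{j-1}]$ solves $(1-\gamma)y_j=\gamma\phi(y_{j-1}-y_j)$. Thus Condition 2 holds and the zero table has staleness at most $\delta$. Since $\gamma\ge1/2$, we get $(y_{j-1}-y_j)^3\le24\delta/\tau$. With $H=\lfloor(\delta^2\tau/192)^{1/3}\rfloor$, it follows that $y_H\ge\delta/2$. Eq. (8) with $\Delta=\delta/6$ proves part (b). ∎

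**Proof of Remark 2.** A bias of at most $\Delta/4$ only replaces $\Delta$ by $\Delta/2$ in Eq. (8). For ReLU updates, take $H=L-2$, internal updates $\max\{z_2,z_3\}=z_2+(z_3-z_2)_+$, and the loss $(\theta+z_1-\delta/2)_+$. Then Eq. (8) holds with $\Delta=1$. ∎

### A.6 Proof of Theorem 3: complexity of training

Let $\zeta=c/\tau^2$ for a small constant $c$. Call a table *valid at $\theta$* if its staleness at some $\bar\theta$ with $\|\theta-\bar\theta\|\le\zeta$ is at most $\zeta$. By Eq. (4) and Condition 1, such a table has $\delta\le C\tau\zeta$ and $\rho\le C\zeta$ at $\theta$.

**Lemma 5.** Under the assumptions of Theorem 3, let $\xi$ be a unit vector. There are unbiased estimators of $\nabla\mathcal L(\theta)$ and $\nabla^2\mathcal L(\theta)\xi$ whose $L^2$ norms are at most $G=C\tau$ and $G'=C\tau^3$, respectively. With a valid table, each has expected cost at most $C\tau$. With the zero table, the expected cost is at most $e^{CL}$ for a ConvGNN and $(2\tau)^{C\tau}$ for a RecGNN.

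*Proof.* The claims about the gradient follow from Theorem 1. For the Hessian, let $\chi:\mathbb R^{Rd}\to\mathbb R^{Rd}$ be the identity multiplied by a fixed smooth radial cutoff that equals $1$ on the unit ball. Define a *tangent network* with the same channels, embeddings in $\mathbb R^{2d}$, and updates

$$\tilde f_v(\theta,(z,w))=\big(f_v(\theta,z),\ Df_v(\theta,z)(\zeta\xi,\chi(w))\big).$$

It satisfies Condition 1 with a constant $\tilde M=C$ that does not depend on $\zeta\le1$.

Let $\eta=C_1\tau\zeta$. For small $c$, the map $\chi$ is the identity near every $w$ with $\max_r\|w_r\|\le\eta$. By Eq. (4), the vectors $(h_v,\zeta D_v\xi)$ solve the tangent network, and their second components have norm at most $\eta$. At every such $w$, the Jacobian in channel $r$ has the form

$$\begin{pmatrix}\partial_rf_v&0\\E_r&\partial_rf_v\end{pmatrix},\qquad \|E_r\|\le M(\zeta+\sqrt R\,\eta).$$

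For small $c$, the sum of these Jacobian norms exceeds $S_v(\theta,z)$ by at most $1/(2\tau)$. For a RecGNN, the set $\Omega\times\{w:\|w\|\le\eta\}$ is invariant, because $M\zeta+\gamma\eta\le\eta$. Thus the tangent network satisfies Assumption 1 with horizon at most $2\tau$.

With the readout vector $(0,a_0)$, its objective is $\zeta\langle\nabla\mathcal L(\theta),\xi\rangle$, whose gradient is $\zeta\nabla^2\mathcal L(\theta)\xi$. We run BWC on it and divide by $\zeta$, which gives $L^2$ norm at most $C\tau^3$. If $\bar h$ is valid, the table $(\bar h,0)$ has staleness at most $C\tau\zeta$ and residual at most $C\zeta$. Theorem 1(a) then applies for small $c$. For the zero table, Theorem 1(b) and (c) apply with $K\le C\tau$. ∎

*Proof of Theorem 3.* By Lemma 5, $\nabla\mathcal L$ is $G'$-Lipschitz. Enlarge the constant in $G'$ so that $G'\ge2/\zeta$. Set

$$s=\varepsilon/G',\qquad q=\lceil G/\varepsilon\rceil,\qquad T=\lceil2M/(s\varepsilon)\rceil.$$

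For $t=0,\dots,T-1$, let $\theta_{t+1}=\theta_t-sg_t/\|g_t\|$, using any unit direction if $g_t=0$. The vector $g_t$ is defined as follows.

- If $q$ divides $t$, then $g_t$ is the average of $q^2$ gradient estimates at $\theta_t$.
- Otherwise, $g_t-g_{t-1}$ is the average of $q$ estimates of $\nabla^2\mathcal L(\theta')(\theta_t-\theta_{t-1})$. Each uses its own point $\theta'$, drawn uniformly from the segment $[\theta_{t-1},\theta_t]$.

Conditionally on the past, the increment in the second case has mean $\nabla\mathcal L(\theta_t)-\nabla\mathcal L(\theta_{t-1})$ and variance at most $(G's)^2/q=\varepsilon^2/q$. The errors since the last multiple of $q$ are martingale differences, so

$$\mathbb E\|g_t-\nabla\mathcal L(\theta_t)\|^2\le G^2/q^2+\varepsilon^2\le2\varepsilon^2.$$

Smoothness gives

$$\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-s\|\nabla\mathcal L(\theta_t)\|+2s\|g_t-\nabla\mathcal L(\theta_t)\|+G's^2/2.$$

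We sum over $t$ and use $|\mathcal L|\le M$. A uniformly chosen iterate $\hat\theta$ then satisfies

$$\mathbb E\|\nabla\mathcal L(\hat\theta)\|\le\frac{2M}{sT}+2\sqrt2\,\varepsilon+\frac\varepsilon2\le5\varepsilon.$$

The total number of estimates is at most $2Tq+q^2\le C\tau^4\varepsilon^{-3}$. With the zero table, Lemma 5 gives the cost in part (b).

For part (a), refresh the table to staleness $\zeta$ at $\theta_0$, and again after computing $g_t$ whenever $\theta_t$ is farther than $\zeta/2$ from the last refresh point. Since $s\le\zeta/2$, the table is valid at every point where an estimate is requested. Each estimate thus has expected cost at most $C\tau$. The path has length $Ts$, so there are at most $1+2Ts/\zeta\le C\tau^2/\varepsilon$ refreshes. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. ∎
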